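\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\let\hat\widehat
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Oracle Inequality for\\ Stochastic Gradient Descent in Additive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Chen and Klusowski's oracle inequality for functional stochastic gradient descent in nonparametric additive regression. The proof expands one square and runs one induction, which covers both active stages of training at once. It applies to every smoothness $s>0$, under a weaker condition on the tuning constants than the original proof uses. The condition printed in the original statement differs from the one used in its proof. We show that the printed condition suffices exactly when $s\le 5/2+\sqrt{10}$. The same one-step inequality also improves the known convergence rate when the covariate density may vanish.
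\end{abstract}

\section{Introduction}

Consider a stream of observations $(\bX_i,Y_i)$ with covariates $\bX_i=(X_i^{(1)},\dots,X_i^{(p)})\in[0,1]^p$ and responses
\begin{equation}\label{eq:model}
Y_i=f(\bX_i)+\varepsilon_i .
\end{equation}
The task is to estimate $f$ while visiting each observation only once.

\subsection{Nonparametric Additive Models}

The additive model \citep{stone,ht} postulates that
\begin{equation}\label{eq:additive}
f(\bx)=\alpha+\sum_{k=1}^p f_k\big(x^{(k)}\big),\qquad \int_0^1 f_k(x)\,dx=0 .
\end{equation}
For components of smoothness $s$ and a sample of size $n$, the benchmark for the mean squared error is $pn^{-2s/(2s+1)}$ \citep{raskutti}. The dimension thus enters as a factor and not in the exponent.

\subsection{Stochastic Gradient Descent}

Optimal rates in $n$ are known for several nonparametric versions of stochastic gradient descent (SGD), including kernel SGD \citep{db}, Sieve-SGD \citep{zs} and truncated kernel SGD \citep{bcs}. \citet{ck} introduced \emph{functional stochastic gradient descent} (F-SGD), which needs neither averaging nor coordinate-specific learning rates. Their main theorem is an oracle inequality for a three-stage schedule. It allows mis-specification and has the right dependence on both $n$ and $p$.

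More recently, \citet{zhan} analyzed a projected variant of F-SGD for quantile regression with $p$ fixed, and \citet{chlz} studied SGD with a growing sieve in partially linear models. Zhan's argument is the closest to ours. We compare the proofs in Section~\ref{sec:compare}.

\subsection{Contributions}

\begin{itemize}
\item We prove the oracle inequality of \citet[Theorem 4.1]{ck} in about a page, with no outside results. Like \citet{zhan}, we measure the error in the Lebesgue norm. The further observation is that the two active stages follow the same law: before rounding, a step of size $\gamma$ multiplies the truncation level by at most $\exp(\gamma/A_1)$, for one constant $A_1$. The desired bound can then serve as its own induction hypothesis, and no recursion has to be solved.

\item The proof needs a single condition on the tuning constants, and this condition is essentially sharp. It covers every case reached by the original proof. It also gives the original statement, with its printed conditions, for all $s\le 5/2+\sqrt{10}$. For larger $s$ the printed statement is false, as we show by example.

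\item The other two theorems of \citet{ck} follow in a paragraph each. Without a lower bound on the density, the rate improves from $n^{-(2s-1)/(8(6s+1))}$ to $n^{-2s/(6s+1)}\log n$.
\end{itemize}

\noindent\textbf{Organization.} Sections~\ref{sec:pre} and~\ref{sec:fsgd} recall the setting and the estimator. Section~\ref{sec:main} states the results and relates them to earlier work, Section~\ref{sec:discuss} concludes, and Section~\ref{sec:proofs} contains all proofs.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_{\bX})$, where $P_{\bX}$ is the law of the covariates. Their counterparts for Lebesgue measure on $[0,1]^p$ are $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$.

\section{Preliminaries}\label{sec:pre}

The spaces and assumptions are those of \citet{ck}.

\subsection{Function Spaces}

For each $k\le p$, fix an orthonormal system $\{\psi_{jk}\}_{j\ge1}$ in $L^2[0,1]$ whose members have integral zero, and regard $\psi_{jk}$ as a function of the $k$-th coordinate. The constant $1$ and all the $\psi_{jk}$ are then orthonormal for $\langle\cdot,\cdot\rangle_0$. Let $\mathcal F_p$ be their closed linear span. Each $g\in\mathcal F_p$ can be written as $g=\tau+\sum_{k=1}^p g_k$ with $\tau\in\RR$ and $g_k=\sum_j c_{jk}\psi_{jk}$. For $s>0$, put
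\[
\|g_k\|_s^2=\sum_{j\ge1}j^{2s}c_{jk}^2,\qquad
\mathcal H_p(s)=\Big\{g\in\mathcal F_p:\ \sum_{k=1}^p\|g_k\|_s^2<\infty\Big\}.
\]

\subsection{Assumptions}

\begin{assumption}\label{a1}
The pairs $(\bX_i,Y_i)$ are independent and identically distributed.
\end{assumption}

\begin{assumption}\label{a2}
The law $P_{\bX}$ has a density on $[0,1]^p$ with values in $[C_1,C_2]$, where $0<C_1<C_2<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
We have $f\in\mathcal F_p$, and there is $M\ge1$ with $|\psi_{jk}|\le M$ for all $j$ and $k$.
\end{assumption}

\begin{assumption}\label{a4}
Almost surely, $\EE[\varepsilon_i\mid\bX_i]=0$ and $\EE[\varepsilon_i^2\mid\bX_i]\le\sigma^2$.
\end{assumption}

We use Assumption~\ref{a2} through its consequences
\begin{equation}\label{eq:norms}
C_1\|h\|_0^2\le\|h\|^2\le C_2\|h\|_0^2,\qquad C_1\le 1\le C_2 .
\end{equation}

\section{Functional Stochastic Gradient Descent}\label{sec:fsgd}

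Take deterministic learning rates $\gamma_i\ge0$ and truncation levels $0\le J_1\le J_2\le\cdots$. F-SGD starts from $\hat f_0=0$ and sets
\begin{equation}\label{eq:update}
\hat f_i=\hat f_{i-1}+\gamma_i\big(Y_i-\hat f_{i-1}(\bX_i)\big)K_i,\qquad
K_i=1+\sum_{k=1}^p\sum_{j=1}^{J_i}\psi_{jk}\big(X_i^{(k)}\big)\psi_{jk}.
\end{equation}
Let $\Pi_i$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projection onto the span of $1$ and the $\psi_{jk}$ with $j\le J_i$. Both $\hat f_{i-1}$ and $\hat f_i$ lie in this span. By orthonormality, for every $h\in\mathcal F_p$,
\begin{equation}\label{eq:kernel}
\langle h,K_i\rangle_0=(\Pi_ih)(\bX_i),\qquad \|K_i\|_0^2\le\kappa_i:=1+pM^2J_i .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Oracle Inequality}

\begin{theorem}\label{thm:main}
Grant Assumptions~\ref{a1}--\ref{a4}. Let $s,A_2,B>0$ and $A_1=(2s+1)A_2$ satisfy
\begin{equation}\label{eq:stable}
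C_1A_1\big(2-A_1BM^2\big)>2s .
\end{equation}
Let $p\ge B^{-2s}$, and run F-SGD with the schedule
\begin{enumerate}
\item[(i)] $\gamma_i=J_i=0$ for $i\le p/B$;
\item[(ii)] $\gamma_i=A_1/i$ and $J_i=\lceil Bi/p\rceil$ for $p/B<i\le p^{1+1/(2s)}$;
\item[(iii)] $\gamma_i=A_2/i$ and $J_i=\lceil Bi^{1/(2s+1)}\rceil$ for $i>p^{1+1/(2s)}$.
\end{enumerate}
Then, for all $n\ge p^{1+1/(2s)}$,
\begin{equation}\label{eq:oracle}
\EE\|\hat f_n-f\|^2\le C\inf_{g\in\mathcal H_p(s)}\Bigg\{\|g-f\|^2+\Bigg(p\sigma^2+\|f\|^2+\sum_{k=1}^p\|g_k\|_s^2\Bigg)n^{-\frac{2s}{2s+1}}\Bigg\},
\end{equation}
where $C$ depends only on $C_1,C_2,M,s$ and the tuning constants $A_2,B$.
\end{theorem}

When $\alpha$, $\sigma$ and the $\|f_k\|_s$ are bounded, the choice $g=f$ gives the rate $pn^{-2s/(2s+1)}$.

Theorem 4.1 of \citet{ck} has the same schedule and the same conclusion, for $n\ge C_0p^{1+1/(2s)}$ with $C_0>1$. In place of \eqref{eq:stable}, its statement requires
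\begin{equation}\label{eq:printed}
A_2\ge\frac{2}{C_1},\qquad B\le\frac{1}{4C_2M^2A_2^2}.
\end{equation}
Its proof, when treating stage (ii), invokes
\begin{equation}\label{eq:used}
A_2\ge\frac{2}{C_1},\qquad B\le\frac{2s+1}{4C_2M^2A_1^2}=\frac{1}{4(2s+1)C_2M^2A_2^2},
\end{equation}
which is more restrictive by a factor of $2s+1$. The next two results settle both versions. Write $s_*=5/2+\sqrt{10}\approx5.66$.

\begin{corollary}\label{cor:ck}
In Theorem~\ref{thm:main}, condition \eqref{eq:stable} may be replaced by \eqref{eq:used} for every $s>0$, and by \eqref{eq:printed} for every $0<s\le s_*$.
\end{corollary}

\begin{proposition}\label{prop:sharp}
Let $\bX$ be uniform, and let each $\{\psi_{jk}\}_j$ be the Walsh system ($M=1$) or the trigonometric system ($M=\sqrt2$), without the constant function. If $A_1(2-A_1B)<2s$, then for any $C_0>1$ no constant $C$ independent of $p$ and $\sigma$ makes \eqref{eq:oracle} hold at $n=\lceil C_0p^{1+1/(2s)}\rceil$. This happens for some constants obeying \eqref{eq:printed} whenever $s>s_*$ (Walsh) or $s\ge12$ (trigonometric).
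\end{proposition}

Thus the printed statement is true if and only if $s\le s_*$. For the uniform design and the Walsh system, \eqref{eq:stable} is necessary as well as sufficient, except possibly in the case of equality.

The idea behind Theorem~\ref{thm:main} is a comparison of two speeds. Per unit of learning rate, the error contracts at a speed of about $C_1(2-A_1BM^2)$ or more. The bound we want to maintain shrinks at a speed of at most $2s/A_1$, in both active stages. Condition \eqref{eq:stable} says that the first speed is the larger.

\begin{remark}
\citet{ck} treat $A_2$ and $B$ as fixed and omit them from the arguments of $C$, although both appear in the constant their proof produces. Dependence on $B$ cannot be avoided. Take $\bX$ uniform, $\sigma^2=1/p$ and $f=g=\psi_{J_n+1,1}$. The risk is at least $1$, since $f$ is orthogonal to $\hat f_n$, while the expression in braces in \eqref{eq:oracle} tends to $B^{2s}$ as $n\to\infty$.
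\end{remark}

The next result contains Theorem 4.5 of \citet{ck} and drops its upper bound on $B$.

\begin{theorem}\label{thm:fixed}
Grant Assumptions~\ref{a1}--\ref{a4}. Let $\gamma_i=A/i$ and $J_i=\lfloor Bi^{1/(2s+1)}\rfloor$ with $A\ge2/C_1$ and $B>0$. Then \eqref{eq:oracle} holds for all $n\ge1$, with $C$ depending only on $p,C_1,C_2,M,s,A,B$.
\end{theorem}

The last result concerns a single system $\{\psi_j\}$ on $[0,1]^p$ that is orthonormal for $\langle\cdot,\cdot\rangle_0$ and bounded by $M$. Here the update \eqref{eq:update} uses $K_i=\sum_{j\le J_i}\psi_j(\bX_i)\psi_j$.

\begin{theorem}\label{thm:poly}
Grant Assumptions~\ref{a1} and~\ref{a4}, and let $P_{\bX}$ have a density bounded above by $C_2$. Let $f=\sum_jc_j\psi_j$ with $\sum_jj^{2s}c_j^2\le Q^2$ for some $s>0$. Take $\gamma_i=Ai^{-(4s+1)/(6s+1)}$ with $0<A\le1/(2M^2)$, and $J_i=\lceil i^{1/(6s+1)}\rceil$. Then
\[
\EE\|\hat f_n-f\|^2=O\big(n^{-\frac{2s}{6s+1}}\log n\big).
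\]
\end{theorem}

For this schedule, Theorem 4.6 of \citet{ck} gives $O(n^{-(2s-1)/(8(6s+1))})$ when $s>1/2$ and $A$ is small enough.

\subsection{Comparisons with Prior Proofs}\label{sec:compare}

\subsubsection{Comparisons with Chen and Klusowski}

\citet{ck} expand the error in the norm $\|\cdot\|$. The cross term is then a sum of squared inner products against functions that are not orthogonal in that norm. Bounding it from below is the purpose of their Lemma 7.2, which involves the ratio of two different errors. They then unroll the recursion with their Lemma 7.1, once for each active stage, estimate the resulting products and power sums, and carry the bound from one stage into the next.

Our proof needs neither lemma. The cross term is given by the identity in \eqref{eq:kernel}, and the change of stage is handled by the single inequality \eqref{eq:slow}. The estimates for the truncation error and the noise are the usual ones and also appear in their proof.

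\subsubsection{Comparisons with Other Analyses of SGD}

Tracking the squared distance between coefficient vectors is classical for least-squares gradient descent \citep{clw}. For an F-SGD type algorithm, \citet{zhan} already combines the Lebesgue norm, the identity in \eqref{eq:kernel} and a weighted AM--GM inequality. Lemma~\ref{lem:step} is the least-squares form of that calculation, and we claim no novelty for the device. Zhan treats a well-specified model with bounded loss derivative, fixed $p$ and one stage, and solves the recursion with the same unrolling lemma as \citet{ck}. That argument does not address uniformity in $p$. In stage (ii) the product $\gamma_i\kappa_i$ stays bounded away from zero, so the second-order term is of the same order as the contraction.

Verifying a guessed rate by induction is also standard \citep{njls}, as is absorbing summable perturbations into a convergent product \citep{rs}. What we add is one induction hypothesis that works across the stages, uniformly in $p$, and that leads to the sharp condition \eqref{eq:stable}.

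\section{Discussion and Conclusion}\label{sec:discuss}

The two active stages of F-SGD are one rule. With $m(x)=\min\{x/p,\,x^{1/(2s+1)}\}$, the truncation level is $\lceil Bm(i)\rceil$ and the learning rate is $A_1$ times the left derivative of $\log m$ at $i$. This accounts for the relation $A_1=(2s+1)A_2$, and it is the reason one induction suffices. We have not determined whether the exponent in Theorem~\ref{thm:poly} is the best possible for its schedule.

\section{Proofs}\label{sec:proofs}

Write
\[
e_i=\EE\|\hat f_i-f\|^2,\qquad v_i=\EE\|\hat f_i-f\|_0^2,\qquad t_i=f-\Pi_if .
\]
We begin with the only lemma.

\begin{lemma}\label{lem:step}
For every $i\ge1$ and $\delta>0$,
\[
v_i\le v_{i-1}-\gamma_i(2-\delta-\gamma_i\kappa_i)\,e_{i-1}+\gamma_i\big(\|t_i\|^2/\delta+\gamma_i\kappa_i\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Let $d=\hat f_{i-1}-f$ and $r=\varepsilon_i-d(\bX_i)$. Then $\hat f_i-f=d+\gamma_irK_i$ and $\Pi_id=d+t_i$, so \eqref{eq:kernel} gives
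\begin{equation}\label{eq:square}
\|\hat f_i-f\|_0^2=\|d\|_0^2+2\gamma_i\,r\,(d+t_i)(\bX_i)+\gamma_i^2r^2\|K_i\|_0^2 .
\end{equation}
Given the first $i-1$ observations, $r^2$ has mean at most $\sigma^2+\|d\|^2$, and $2r\,(d+t_i)(\bX_i)$ has mean
\[
-2\|d\|^2-2\langle d,t_i\rangle\le-(2-\delta)\|d\|^2+\|t_i\|^2/\delta .
\]
Use $\|K_i\|_0^2\le\kappa_i$ and take expectations, which are finite by induction on $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $g\in\mathcal H_p(s)$ and put
\[
S=p\sigma^2+\|f\|^2+\sum_{k=1}^p\|g_k\|_s^2,\qquad
m_i=\min\big\{i/p,\ i^{\frac1{2s+1}}\big\},\qquad
R_i=\|g-f\|^2+Sm_i^{-2s}.
\]
We show that $v_{i-1}/R_i$ stays bounded. Let $\beta=A_1BM^2$ and $\theta=2s/A_1$. By \eqref{eq:stable}, there is $\delta>0$ with $C_1(2-\beta-\delta)=\theta+C_1\delta$.

Let $i>p/B$. Then $J_i=\lceil Bm_i\rceil$, and $Bm_i>1$ because $p\ge B^{-2s}$. The ratio $m_{i+1}/m_i$ is at most $1+1/i$ in stage (ii) and equals $(1+1/i)^{1/(2s+1)}$ in stage (iii). In both cases it is at most $\exp(\gamma_i/A_1)$, so
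\begin{equation}\label{eq:slow}
\exp(-\theta\gamma_i)R_i\le R_{i+1}.
\end{equation}
Next, $\gamma_i\kappa_i\le A_1M^2p(Bm_i+2)/i$. Using $m_i\le i/p$ and $m_i^{2s+1}\le i$ in turn, we get
\begin{equation}\label{eq:gk}
\gamma_i\kappa_i\le\beta+2A_1M^2p/i,\qquad \gamma_i\kappa_i\sigma^2\le3\beta p\sigma^2m_i/i\le3\beta R_i .
\end{equation}
Since $I-\Pi_i$ is an orthogonal projection,
\begin{equation}\label{eq:tail}
\|t_i\|_0\le\|f-g\|_0+\|g-\Pi_ig\|_0\le\|f-g\|_0+(J_i+1)^{-s}S^{1/2},
\end{equation}
and hence $\|t_i\|^2\le2C_2(C_1^{-1}+B^{-2s})R_i$. Insert these bounds into Lemma~\ref{lem:step} and use $C_1v_{i-1}\le e_{i-1}\le C_2v_{i-1}$. With $L=3\beta+2C_2(C_1^{-1}+B^{-2s})/\delta$, the result is
\begin{equation}\label{eq:rec}
v_i\le\big(1-(\theta+C_1\delta)\gamma_i+\eta_i\big)v_{i-1}+L\gamma_iR_i,\qquad \eta_i=2C_2A_1^2M^2p/i^2 .
\end{equation}
The coefficient of $v_{i-1}$ is nonnegative, because $\gamma_i\le A_1B\le\beta$ and so $(\theta+C_1\delta)\gamma_i\le(2-\beta)\beta\le1$. Therefore, for any $U\ge L/(C_1\delta)$, inequalities \eqref{eq:rec} and \eqref{eq:slow} give
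\begin{equation}\label{eq:induct}
v_{i-1}\le UR_i\quad\Longrightarrow\quad v_i\le(1-\theta\gamma_i+\eta_i)\,UR_i\le\exp(\eta_i)\,UR_{i+1}.
\end{equation}

At the first active step $i=\lfloor p/B\rfloor+1$, we have $v_{i-1}=\|f\|_0^2\le S/C_1$ and $m_i\le1+1/B$. The induction therefore starts with $U=C_1^{-1}\max\{L/\delta,\,(1+1/B)^{2s}\}$. As $\sum_{i>p/B}p/i^2\le2B$ and $R_{n+1}\le R_n$, it yields
\[
e_n\le C_2v_n\le C_2\exp\big(4C_2A_1^2M^2B\big)\,UR_n\qquad\text{for all }n\ge p/B .
\]
If $n\ge p^{1+1/(2s)}$, then $n\ge p/B$ and $R_n$ is the expression in braces in \eqref{eq:oracle}. Take the infimum over $g$.
\end{proof}

This completes the proof of the oracle inequality. We turn to the conditions on the constants.

\begin{proof}[Proof of Corollary~\ref{cor:ck}]
Let $q=2s+1$ and $\beta=A_1BM^2$. In both cases $C_1A_1\ge2q$ and $4C_2A_2>8$. Under \eqref{eq:used}, we have $\beta\le1/(4C_2A_2)<1/8$, and \eqref{eq:stable} follows. Under \eqref{eq:printed} with $s\le s_*$, we have $\beta\le q/(4C_2A_2)<q/8<2$, so
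\[
C_1A_1(2-\beta)-2s>2q(2-q/8)-2s=10-(s-5/2)^2\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $f\equiv1$ and $\varepsilon_i=0$, so that Assumption~\ref{a4} holds with $\sigma^2=1/p$. Walsh functions take the values $\pm1$, and the squares of each trigonometric pair $\sqrt2\sin(2\pi lx)$, $\sqrt2\cos(2\pi lx)$ add up to $2$. For both systems, then, $\|K_i\|_0^2\ge p(J_i-1)$. Since $t_i=0$ and $e_i=v_i$, taking expectations in the identity \eqref{eq:square} gives
\[
e_i\ge\big(1-2\gamma_i+\gamma_i^2p(J_i-1)\big)e_{i-1},\qquad e_{\lfloor p/B\rfloor}=1 .
\]
Let $\mu=A_1(2-A_1B)$. The factor on the right is at least $1-\mu/i-A_1^2p/i^2$ in stage (ii), and at least $1-2A_2/i$ in stage (iii). These lower bounds are $1+O(1/i)$ uniformly in $p$, so they are positive once $p$ is large.

Let $p\to\infty$ with $n=\lceil C_0p^{1+1/(2s)}\rceil$. The sum of $1/i$ is $(\log p)/(2s)+O(1)$ over stage (ii), and $O(1)$ over stage (iii) up to time $n$. Also $\sum_{i>p/B}p/i^2\le2B$. Taking logarithms, we obtain
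\[
e_n\ge c\,p^{-\mu/(2s)}
\]
for large $p$, with $c>0$ independent of $p$. With $g=f$, the right side of \eqref{eq:oracle} is at most $2Cn^{-2s/(2s+1)}\le2C/p$. Hence \eqref{eq:oracle} fails for large $p$ if $\mu<2s$.

For the last claim take $C_1=1$, $C_2>1$, $A_2=2$ and $B=1/(16C_2M^2)$, which obey \eqref{eq:printed}. With $q=2s+1$,
\[
\mu-2s\longrightarrow 3q+1-\frac{q^2}{4M^2}\qquad\text{as }C_2\downarrow1 .
\]
For $M=1$ the limit is $10-(s-5/2)^2$, which is negative when $s>s_*$. For $M^2=2$ it is negative when $q\ge25$. It remains to fix $C_2$ close enough to $1$.
\end{proof}

If $2s+1>16M^2$, the same choice gives $\mu<0$. The risk then tends to infinity with $p$, so \eqref{eq:oracle} fails even with $\sigma$ held fixed.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Define $R_i$ as before, but with $m_i=i^{1/(2s+1)}$, and let $\theta=C_1/2$. Then \eqref{eq:slow} holds for all $i\ge1$, because $\theta\gamma_i\ge1/i$. We have $J_i+1\ge Bm_i$ and $\kappa_i\le(1+pM^2B)m_i$. So \eqref{eq:tail} and Lemma~\ref{lem:step} with $\delta=1$ give, for a constant $L$,
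\[
v_i\le(1-2\theta\gamma_i+\eta_i)v_{i-1}+L\gamma_iR_i,\qquad \eta_i=C_2\gamma_i^2\kappa_i=O\big(i^{-2+\frac1{2s+1}}\big).
\]
The coefficient of $v_{i-1}$ is at least $1-\gamma_i+\gamma_i^2>0$, so \eqref{eq:induct} holds for $U\ge L/\theta$. The induction starts from $v_0\le R_1/C_1$, and $\sum_i\eta_i<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Lemma~\ref{lem:step} does not use the lower bound on the density. It holds here with $\Pi_i$ the projection onto the span of $\psi_1,\dots,\psi_{J_i}$ and with $\kappa_i=M^2J_i$. Put $a=2s/(6s+1)$. Then
\[
\gamma_i=Ai^{a-1},\qquad\gamma_i\kappa_i\le1,\qquad\gamma_i^2\kappa_i=O(i^{-1-a}),\qquad\|t_i\|^2\le C_2Q^2i^{-a}.
\]
With $\delta=1/2$, the lemma gives $\gamma_ie_{i-1}/2\le v_{i-1}-v_i+O(1/i)$. Summing, $\sum_{i\le n}\gamma_ie_{i-1}=O(\log n)$. Since $\sum_{n/2<i\le n}\gamma_i\ge An^a/2$, some integer $l\in(n/2,n]$ has $e_{l-1}=O(n^{-a}\log n)$.

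It remains to check that the error grows little after that time. Let $d=\hat f_{i-1}-f$ and expand $\|\hat f_i-f\|^2$ using \eqref{eq:update}. As observed by \citet{ck}, the cross term has conditional mean $-2\gamma_i\sum_{j\le J_i}\langle d,\psi_j\rangle^2\le0$. Since $\|K_i\|^2\le C_2\kappa_i$, it follows that
\[
e_i+\sigma^2\le\big(1+C_2\gamma_i^2\kappa_i\big)\big(e_{i-1}+\sigma^2\big).
\]
The product of these factors over $l\le i\le n$ is $1+O(n^{-a})$. Therefore
\[
e_n\le\big(1+O(n^{-a})\big)e_{l-1}+O(n^{-a})=O(n^{-a}\log n).\qedhere
\]
\end{proof}

\end{document}
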